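\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{assumption}{\bf Assumption}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mh}{\widehat{\mathcal{M}}}
\newcommand{\Mb}{\overline{\mathcal{M}}}
\newcommand{\Mf}{\mathcal{M}_f}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rm}{R_{\max}}

\begin{document}
\title{Short Proofs and Necessary Corrections for the Guarantees of Mildly Conservative Model-Based Offline Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model-based offline reinforcement learning (RL) trains on a mixture of logged and simulated transitions, and uses conservatism to offset model error. The DOMAIN algorithm of Liu \emph{et al.} comes with two main guarantees: a lower bound on the value function and a safe policy improvement bound. However, neither holds at its intended strength. When the hypothesis of the lower bound is imposed at every state, the theorem has a one-line proof, but only because that hypothesis can never be met. When it is imposed at a single state, the theorem is false. The improvement bound is also false as printed. This paper gives counterexamples with two or three states, and proves corrected versions of both guarantees from one subtraction of Bellman equations. That step replaces the three lemmas and the imported occupancy bound of the original analysis. The corrected lower bound applies to an individual out-of-distribution state, and its margin is the best possible over arbitrary sampling distributions.
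\end{abstract}

\section{Introduction}
\IEEEPARstart{O}{ffline} reinforcement learning (RL) seeks a good policy from a fixed dataset. Its central difficulty is that values in the out-of-distribution (OOD) region may be overestimated, and no further interaction is available to correct them. CQL \cite{cql} counters this by regularizing the critic, and COMBO \cite{combo} extends the regularizer to data generated by a learned model.

DOMAIN, due to Liu \emph{et al.} \cite{domain}, weights the regularizer by a distribution $\omega$ that grows with the model error. Its two main theoretical results are that the learned value is a lower bound in the OOD region \cite[Theorem 2]{domain}, and that the learned policy safely improves on the behavior policy \cite[Theorem 4]{domain}. We call them Statements A and B. Their proofs use one lemma on Bellman operators, two lemmas on returns, and a perturbation bound for occupancy measures attributed to \cite{cql}.

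Our aim is a simpler proof. For Statement A with its hypothesis at every state, which is the reading used in the original proof, we obtain one, but it shows that this reading is vacuous. \emph{We do not prove the statewise reading of Statement A, or Statement B, at their printed strength, because both are false.} Table \ref{tab} summarizes the situation. The contributions are the following.
\begin{enumerate}
\item A short proof is given of a nonvacuous lower bound, on closed regions and at individual states and state-action pairs.
\item The same argument gives safe policy improvement, with the missing horizon factor and the missing error term restored.
\item Counterexamples refute the printed statements and show why the corrections are needed.
\end{enumerate}

\begin{table}[h]
\centering
\caption{Status of the two main guarantees of DOMAIN.}\label{tab}
\begin{tabular}{lll}
\toprule
\textbf{Claim} & \textbf{Status} & \textbf{Replacement}\\
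\midrule
Statement A, hypothesis at every state & True but vacuous (Theorem \ref{t:global}) & Theorem \ref{t:lower}\\
Statement A, hypothesis at one state & False (Example 1) & Theorem \ref{t:lower}, part 2\\
Statement A, hypothesis on a closed region & False (Example 2) & Theorem \ref{t:lower}, part 1\\
Statement B & False (Example 3) & Theorem \ref{t:safe}\\
\bottomrule
\end{tabular}
\end{table}

Section \ref{s:rel} reviews earlier work, and Section \ref{s:pre} fixes notation. Section \ref{s:met} describes the critic and the proof method. Section \ref{s:the} states the theorems, whose proofs are in the Appendix. Section \ref{s:ex} contains the counterexamples, and Section \ref{s:con} concludes.

\section{Related Works}\label{s:rel}
This section locates the results among earlier guarantees and credits the tools used.

\textbf{Model-free Offline RL.} Petrik \emph{et al.} \cite{petrik} and Laroche \emph{et al.} \cite{spibb} studied safe improvement over a baseline policy. Kumar \emph{et al.} \cite{cql} gave a guarantee of this kind for CQL by viewing the regularized critic as the value of a penalized reward, a view that we also use. Chen \emph{et al.} \cite{csve} followed this route for a penalty on state values. Both improvement bounds have a transition error term of order $(1-\gamma)^{-2}$.

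\textbf{Model-based Offline RL.} Comparing one policy in two models goes back to the simulation lemma of Kearns and Singh \cite{ks}. Luo \emph{et al.} \cite{slbo} gave a telescoping form of it, which Yu \emph{et al.} \cite{mopo} applied offline. Lobel and Parr \cite{lp} determined the tight uniform bound. They also record the standard step of applying it to two policies to control a loss in performance. The closest predecessor of DOMAIN is COMBO \cite{combo}, whose analysis uses the same mixed Bellman operator and the same form of signed penalty. Its authors state their main lower bound on average over the initial distribution, and point out that some states may be overestimated.

\textbf{This work.} Lemma \ref{l:sim} below is the telescoping simulation lemma and is not new, although we prove it in full. The simplification comes from applying it directly to the mixed model, so that no occupancy measures are compared and no return is split into parts. We are not aware of earlier appearances of Theorem \ref{t:global}, the local criterion in Theorem \ref{t:lower}, or the counterexamples.

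\section{Preliminaries}\label{s:pre}
This section sets up the tabular model in which the guarantees of \cite{domain} are formulated.

\textbf{Reinforcement Learning.} All Markov decision processes (MDPs) under comparison share finite state and action sets, an initial distribution $\rho_0$, and a discount $\gamma\in(0,1)$. An MDP $\N$ has reward $r_\N$ and transition kernel $T_\N$. A policy $\pi$ induces a stochastic matrix $P^\pi_\N$ on state-action pairs. Put
\[
G^\pi_\N=(I-\gamma P^\pi_\N)^{-1}=\sum_{t\ge0}(\gamma P^\pi_\N)^t .
\]
This matrix has nonnegative entries and row sums $1/(1-\gamma)$. The action value is $Q^\pi_\N=G^\pi_\N r_\N$. The normalized discounted occupancy $d^\pi_\N$ is characterized by
\begin{equation}\label{e:avg}
(1-\gamma)\,\E_{s\sim\rho_0,\,a\sim\pi}\big[(G^\pi_\N\phi)(s,a)\big]=\E_{d^\pi_\N}[\phi]\quad\text{for all }\phi ,
\end{equation}
and the return is $J(\N,\pi)=\E_{d^\pi_\N}[r_\N]/(1-\gamma)$. For a distribution $\nu$ on pairs, we write $\nu(s)=\sum_a\nu(s,a)$. Inequalities between functions are pointwise.

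\textbf{Offline RL.} The true MDP is $\M$, with $|r_\M|\le\Rm$. We abbreviate $Q^\pi=Q^\pi_\M$ and $V^\pi(s)=\E_{a\sim\pi}[Q^\pi(s,a)]$. The behavior policy is $\pi_b$, the data distribution is $d=d^{\pi_b}_\M$, and the empirical MDP is $\Mb$. Let $n(s,a)$ be the number of occurrences of $(s,a)$ in the data. As in \cite{domain}, an unseen pair receives a nominal count below one, and concentration is assumed.

\begin{assumption}\label{a:conc}
With probability at least $1-\delta$, every pair satisfies
\[
|r_{\Mb}-r_\M|\le C_{r,\delta}/\sqrt n,\qquad \|T_{\Mb}-T_\M\|_1\le C_{T,\delta}/\sqrt n .
\]
\end{assumption}
All positive results are deterministic on this event, so they hold with probability at least $1-\delta$.

\textbf{Model-based Offline RL.} The learned MDP $\Mh$ has errors $\varepsilon_r=|r_{\Mh}-r_\M|$ and $D=\|T_{\Mh}-T_\M\|_1$, both functions of $(s,a)$. For a model data ratio $f\in[0,1]$, the mixed MDP $\Mf$ has reward $(1-f)r_{\Mb}+fr_{\Mh}$ and kernel $(1-f)T_{\Mb}+fT_{\Mh}$. For $c\ge0$, define
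\begin{equation}\label{e:err}
e_c=(1-f)\frac{C_{r,\delta}+c\,C_{T,\delta}}{\sqrt n}+f(\varepsilon_r+cD),
\qquad L=\frac{\gamma\Rm}{1-\gamma},\qquad e=e_L .
\end{equation}

\section{Methodology}\label{s:met}
This section writes the DOMAIN critic in closed form and states the one estimate that the proofs need.

\subsection{Mildly Conservative Value Estimation}
Let $\omega$ be a probability distribution on pairs, and let $\lambda\ge0$. The critic analyzed in \cite[Eq. (14)]{domain} is the limit of
\begin{equation}\label{e:rec}
\widehat Q^{k+1}=r_{\Mf}+\gamma P^\pi_{\Mf}\widehat Q^k-\lambda\eta,\qquad
\eta=\frac{\omega-d}{d_\beta},\qquad d_\beta=(1-f)d+f\,d^\pi_{\Mh}.
\end{equation}
Here $\eta$ and $d_\beta$ depend on $\pi$, and $d_\beta>0$ is needed for the recursion to be defined. The update is a $\gamma$-contraction, with fixed point
\begin{equation}\label{e:fix}
\widehat Q^\pi=Q^\pi_{\Mf}-\lambda G^\pi_{\Mf}\eta .
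\end{equation}
Put $\widehat V^\pi(s)=\E_{a\sim\pi}[\widehat Q^\pi(s,a)]$. By \eqref{e:avg}, its mean under $\rho_0$ is
\begin{equation}\label{e:obj}
\widehat J(\pi)=J(\Mf,\pi)-\frac{\lambda\,\varpi(\pi)}{1-\gamma},\qquad \varpi(\pi)=\E_{d^\pi_{\Mf}}[\eta].
\end{equation}
Following the proofs in \cite[Appendices B and D]{domain}, we take \eqref{e:fix} as the learned critic and a maximizer of \eqref{e:obj} as the learned policy.

DOMAIN chooses
\begin{equation}\label{e:omega}
\omega(s,a)\propto\E_{s'\sim T_{\Mh}(\cdot\mid s,a)}\big[T_{\Mh}(s'\mid s,a)/T_\M(s'\mid s,a)\big].
\end{equation}
Our positive results allow any $\omega$. Our counterexamples to Statements A and B use \eqref{e:omega}.

\subsection{Comparison with the True Environment}
By \eqref{e:fix}, the error of the critic is an explicit penalty plus $Q^\pi_{\Mf}-Q^\pi$. The latter is controlled as follows.

\begin{lemma}\label{l:sim}
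Let $\N,\N'$ be $\M,\Mf$ in either order, and suppose that $|r_{\N'}|\le\Rm$. Then every policy satisfies $|Q^\pi_{\Mf}-Q^\pi|\le G^\pi_\N e$.
\end{lemma}

The proof is in Appendix A.

\section{Theoretical Analysis of DOMAIN}\label{s:the}
This section recalls each printed guarantee and then states what can be proved.

\subsection{The Penalty Condition Cannot Hold Everywhere}
For a policy with positive action probabilities, put
\[
B(s,a)=\frac{d_\beta(s,a)}{\pi(a\mid s)}=(1-f)\,d(s)\frac{\pi_b(a\mid s)}{\pi(a\mid s)}+f\,d^\pi_{\Mh}(s).
\]
Let $B_+(s)$ and $B_-(s)$ be its maximum and minimum over $a$. In this notation, the constants of \cite{domain} are $\xi(s)=B_+(s)/B_-(s)$ and
\begin{equation}\label{e:dl}
\delta_l=\frac{(1-f)(C_{r,\delta}+2LC_{T,\delta})/\min\sqrt n+f(\max\varepsilon_r+L\max D)}{\min_s\,(\xi(s)-1)\,d(s)/B_+(s)} .
\end{equation}
The numerator is at least $\|e\|_\infty$.

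\medskip\noindent\textbf{Statement A} \cite[Theorem 2]{domain}. \emph{If $\lambda\ge\delta_l$ and}
\begin{equation}\label{e:hyp}
\omega(s)>\xi(s)\,d(s),
\end{equation}
\emph{then $\widehat V^\pi(s)\le V^\pi(s)$.}\medskip

The quantifier on $s$ is left open in \cite{domain}. The proof there needs \eqref{e:hyp} at every state, whereas the discussion applies it to OOD states only. The first reading is settled by the next theorem.

\begin{theorem}\label{t:global}
Condition \eqref{e:hyp} fails at some state. Consequently, Statement A with \eqref{e:hyp} required at every state is vacuously true.
\end{theorem}

The proof is in Appendix B. Under the second reading, Statement A is false (Example 1). A penalized state can lead to states where $\eta<0$, and the bonuses collected there can outweigh the penalty.

\subsection{DOMAIN Learns a Lower Bound in the OOD Region}
A valid hypothesis can either exclude these later bonuses or pay for them. Call a nonempty set $U$ of states \emph{closed} if trajectories of $\pi$ in $\Mf$ never leave it. Define
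\[
h(s)=\frac{\omega(s)-\xi(s)\,d(s)}{B_+(s)},\qquad \kappa=\frac{\gamma}{(1-\gamma)(1-f)} ,
\]
with $\kappa=\infty$ when $f=1$. Condition \eqref{e:hyp} says exactly that $h(s)>0$.

\begin{theorem}\label{t:lower}
On the event of Assumption \ref{a:conc}, the following hold.
\begin{enumerate}
\item If \eqref{e:hyp} holds on a closed set $U$ and $\lambda\ge\|e\|_\infty/\min_U h$, then $\widehat V^\pi\le V^\pi$ on $U$.
\item If $h(s)>\kappa$ and $\lambda\ge\dfrac{\|e\|_\infty}{(1-\gamma)(h(s)-\kappa)}$, then $\widehat V^\pi(s)\le V^\pi(s)$.
\item If $\eta(s,a)>\kappa$ and $\lambda\ge\dfrac{\|e\|_\infty}{(1-\gamma)(\eta(s,a)-\kappa)}$, then $\widehat Q^\pi(s,a)\le Q^\pi(s,a)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix C. Part 1 keeps the hypothesis \eqref{e:hyp} and corrects the threshold: the actual gap $\omega(s)-\xi(s)d(s)$ replaces $(\xi(s)-1)d(s)$. Example 2 shows that a correction is required. The printed $\delta_l$, when defined, is still sufficient if $\omega(s)\ge(2\xi(s)-1)d(s)$ on $U$.

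Parts 2 and 3 place no condition on the penalty at other states. They apply wherever $\omega$ is large enough relative to the training distribution, which gives a precise meaning to a lower bound in the OOD region. For general $\omega$, the margin $\kappa$ cannot be decreased (Example 4).

\subsection{DOMAIN Satisfies a Corrected Safe Improvement Bound}
\noindent\textbf{Statement B} \cite[Theorem 4]{domain}. \emph{With probability at least $1-\delta$, the learned policy $\pi^*$ satisfies}
\begin{equation}\label{e:zeta}
J(\M,\pi^*)-J(\M,\pi_b)\ge\zeta:=\frac{\lambda[\varpi(\pi^*)-\varpi(\pi_b)]-2\,\E_{d^{\pi^*}_\M}[e_{\Rm}]}{1-\gamma}.
\end{equation}

This bound has two independent defects, both exhibited in Example 3. Transition errors are weighted by the reward scale $\Rm$ instead of the value scale $L$. In addition, the error under $\pi_b$ has been replaced by the error under $\pi^*$. To repair both, put $\mathcal E(\pi)=\E_{d^\pi_\M}[e]$.

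\begin{theorem}\label{t:safe}
Suppose that $|r_{\Mf}|\le\Rm$. On the event of Assumption \ref{a:conc}, every policy $\pi^*$ with $\widehat J(\pi^*)\ge\widehat J(\pi_b)$ satisfies
\begin{equation}\label{e:safe}
J(\M,\pi^*)-J(\M,\pi_b)\ge\frac{\lambda[\varpi(\pi^*)-\varpi(\pi_b)]-\mathcal E(\pi^*)-\mathcal E(\pi_b)}{1-\gamma}.
\end{equation}
Without the bound on $r_{\Mf}$, the same holds with $\E_{d^\pi_{\Mf}}[e]$ in place of $\mathcal E(\pi)$.
\end{theorem}

The proof is in Appendix D. Liu \emph{et al.} argue informally that errors are smaller under the behavior policy. If this is assumed in the form
\begin{equation}\label{e:order}
\mathcal E(\pi_b)\le\mathcal E(\pi^*),
\end{equation}
then \eqref{e:safe} gives \eqref{e:zeta} with $e$ in place of $e_{\Rm}$. If also $\gamma\le1/2$, then $e\le e_{\Rm}$, and \eqref{e:zeta} follows exactly as printed.

\section{Counterexamples}\label{s:ex}
This section proves the negative claims. Every state has two actions $a_1,a_2$, and $\Rm=2$. The data are independent samples from $d$, which is positive in each example. Hence the counts tend to infinity and $\Mb\to\M$ almost surely as the sample grows. In the deterministic Examples 1, 2 and 4, we take the sample large enough to contain every pair, so that $\Mb=\M$. Each failure below therefore occurs with probability tending to one.

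\subsection{Results on the Lower Bound}
\textbf{Common setting.} There are two states $u,z$, and transitions do not depend on the action. True rewards are zero, so $V^\pi=0$. The learned transitions are exact, so \eqref{e:omega} gives $\omega(s,a)=1/4$. Take $f=1/2$ and, at both states, $\pi_b=(3/4,1/4)$ and $\pi=(5/6,1/6)$. Then $d^\pi_{\Mh}(s)=d(s)$, and
\[
B(s,\cdot)=d(s)\Big(\frac{19}{20},\frac54\Big),\qquad \xi(s)=\frac{25}{19},\qquad \frac{(\xi(s)-1)d(s)}{B_+(s)}=\frac{24}{95}.
\]
In particular, $\delta_l$ is finite. The mean penalty $\bar\eta(s)=\E_{a\sim\pi}[\eta(s,a)]$ equals
\begin{equation}\label{e:ex}
\bar\eta(s)=\sum_a\frac{1/4-d(s)\pi_b(a\mid s)}{B(s,a)}=\frac1{95}\Big(\frac{44}{d(s)}-94\Big).
\end{equation}

\textbf{Example 1: The statewise hypothesis is insufficient.} Start at $u$, let both states move to $z$, and take $\gamma=9/10$ and $\Mh=\M$. Then $d(u)=1/10$ and $d(z)=9/10$. Condition \eqref{e:hyp} holds at $u$, since $1/2>5/38$. However, \eqref{e:fix} and \eqref{e:ex} give
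\[
\widehat V^\pi(u)=-\lambda\big[\bar\eta(u)+9\bar\eta(z)\big]=-\lambda\,\frac{346-406}{95}=\frac{12\lambda}{19}>V^\pi(u)
\]
for every $\lambda>0$. Thus no finite threshold on $\lambda$ rescues the statewise reading.

The failure persists if \eqref{e:rec} is replaced by exact minimization of the log-sum-exp loss \cite[Eq. (9)]{domain}. In this example, a fixed point of that minimization satisfies
\[
Q=\gamma P^\pi_\M Q-\frac\lambda2\,\frac{\omega_Q-d}{d_\beta},\qquad \omega_Q=\frac{\omega\exp(Q)}{\E_\omega[\exp(Q)]}.
\]
Since $|\omega_Q-d|\le1$, we have $Q=O(\lambda)$, and hence $\omega_Q=\omega+O(\lambda)$. The value at $u$ is therefore $6\lambda/19+O(\lambda^2)$. Fix a small $\lambda>0$ for which this is positive. The model is exact, so $\delta_l\le\lambda$ once the sample is large.

\textbf{Example 2: The printed threshold is too small.} In the common setting, make both states absorbing, let $\rho_0(u)=3/8$, and let the learned reward be identically $1$. The set $\{u\}$ is closed, and \eqref{e:hyp} holds on it because $1/2>75/152$. As the sample grows, $\delta_l\to(1/2)/(24/95)=95/48<2$. So $\lambda=2$ eventually exceeds $\delta_l$. But \eqref{e:ex} gives $\bar\eta(u)=14/57$, and
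\[
(1-\gamma)\widehat V^\pi(u)=\frac12-2\cdot\frac{14}{57}=\frac1{114}>0 .
\]

\subsection{Results on Policy Improvement}
\textbf{Example 3: Both corrections are needed.} The initial state $u$ has reward $0$ and leads to one of two absorbing states $z_+,z_-$, with rewards $+1,-1$. Take $\gamma=0.99$, $f=1/2$, and $\pi_b$ uniform. We consider two learned models. Each is exact apart from one probability of moving from $u$ to $z_+$:
\begin{center}
\begin{tabular}{lccc}
\toprule
 & True MDP & Model I & Model II\\
\midrule
$a_1$ & $3/5$ & $3/5$ & $0$\\
$a_2$ & $2/5$ & $1$ & $2/5$\\
\bottomrule
\end{tabular}
\end{center}
Thus $D=6/5$ at the altered pair and $D=0$ elsewhere. With $q=\pi(a_2\mid u)$, the true return is $J(\M,\pi)=99(1-2q)/5$.

Let $\lambda\downarrow0$ and let the sample grow. Since $|\eta|\le2/\min d$ for all policies, $\lambda\varpi(\pi)\to0$ uniformly in $\pi$. The two probabilities in $\Mf$ tend to $(3/5,7/10)$ for Model I and to $(3/10,2/5)$ for Model II. In both cases, the continuous function $\widehat J$ converges uniformly to a strictly increasing affine function of $q$. Its maximizers therefore satisfy $q\to1$, and
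\[
J(\M,\pi^*)-J(\M,\pi_b)\to-99/5 .
\]

1) \emph{Model I}: Since $d^{\pi^*}_\M(u,a_2)\to1-\gamma$, we get $\zeta\to-2f\Rm\cdot\frac65=-12/5$. So \eqref{e:zeta} fails for small $\lambda$ and large samples. Moreover, $\mathcal E(\pi_b)/\mathcal E(\pi^*)\to1/2$, so it fails even though \eqref{e:order} holds.

2) \emph{Model II}: In the limit, $\pi^*$ avoids the altered pair, so $\zeta\to0$. This remains true with any fixed $e_c$ in place of $e_{\Rm}$. Restoring the horizon factor alone therefore does not repair \eqref{e:zeta}.

Multiplying the rewards, $\Rm$, $C_{r,\delta}$ and $\lambda$ by a common factor scales both sides of \eqref{e:zeta} equally. Hence there are counterexamples for every prescribed $\lambda>0$. Finally, \cite{domain} writes $J(\Mf,\pi)$ as $(1-f)J(\Mb,\pi)+fJ(\Mh,\pi)$. The two expressions agree here, because the MDPs differ only in the first transition, so the example applies under either convention.

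\subsection{Sharpness of the Margin}
\textbf{Example 4.} Fix $\gamma$, $f<1$, and $0<k<\kappa$. Take states $u,x,y,z$, zero rewards, and an exact model. The states $y,z$ are absorbing, and $u$ moves to $z$. At $x$, action $a_1$ leads to $z$ and $a_2$ leads to $y$. For small $t>0$, put $\rho_0(u)=t$ and $\rho_0(x)=1-t$. Both policies are uniform, except that $\pi(a_1\mid x)=t$. Let $\omega$ be uniform over actions, with $\omega(u)=(1+k)(1-\gamma)t$, $\omega(z)=t$, and the remaining mass on $x$ and $y$.

Then $d(u)=d^\pi_{\Mh}(u)=(1-\gamma)t$, so $h(u)=\eta(u,a)=k$. As $t\to0$, we have $d(z)\to\gamma/2$ and $d^\pi_{\Mh}(z)\to0$, so $\eta(z,a)\to-1/(1-f)$. Therefore
\[
\frac{\widehat V^\pi(u)}{\lambda}=\frac{\widehat Q^\pi(u,a)}{\lambda}=-k-\frac{\gamma}{1-\gamma}\,\eta(z,a)\to\kappa-k>0 .
\]
For small $t$, the value at $u$ is overestimated for every $\lambda>0$. So parts 2 and 3 of Theorem \ref{t:lower} fail with any margin smaller than $\kappa$. The same construction with $k>\kappa$ shows that their hypotheses can be met.

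\section{Conclusion}\label{s:con}
This paper showed that the lower bound of DOMAIN is vacuous or false, depending on its quantifier, and that its safe improvement bound is false as printed. Corrected forms of both follow in a few lines from one comparison of Bellman equations. Three limitations remain.

1) The corrected guarantees are weaker than the intended ones. The margin $\kappa$ equals $198$ at the values $\gamma=0.99$ and $f=0.5$ used in \cite{domain}, and the right side of \eqref{e:safe} can be negative.

2) The margin is shown to be optimal over all $\omega$, but not for the particular choice \eqref{e:omega}.

3) The positive results concern the tabular recursion \eqref{e:rec}. The neural implementation, the experimental findings of \cite{domain}, and its comparison with COMBO \cite[Theorem 3]{domain} are not examined here.

\section*{Appendix}
This appendix contains the complete proofs of Lemma \ref{l:sim} and Theorems \ref{t:global}--\ref{t:safe}.

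\subsection*{A. Proof of Lemma \ref{l:sim}}
Subtracting the two Bellman equations gives
\[
(I-\gamma P^\pi_\N)(Q^\pi_\N-Q^\pi_{\N'})=r_\N-r_{\N'}+\gamma(P^\pi_\N-P^\pi_{\N'})Q^\pi_{\N'} .
\]
Since $\gamma|Q^\pi_{\N'}|\le L$, the right side has absolute value at most $|r_{\Mf}-r_\M|+L\|T_{\Mf}-T_\M\|_1$. By the triangle inequality and Assumption \ref{a:conc}, this is at most $e$. Multiply by the nonnegative matrix $G^\pi_\N$. \hfill$\blacksquare$

\subsection*{B. Proof of Theorem \ref{t:global}}
If \eqref{e:hyp} held at every state, then $\xi\ge1$ would give $1=\sum_s\omega(s)>\sum_s d(s)=1$. \hfill$\blacksquare$

\subsection*{C. Proof of Theorem \ref{t:lower}}
Equation \eqref{e:fix} and Lemma \ref{l:sim} with $\N=\Mf$ give
\begin{equation}\label{e:key}
\widehat Q^\pi-Q^\pi\le\frac{\|e\|_\infty}{1-\gamma}-\lambda\,G^\pi_{\Mf}\eta .
\end{equation}
The penalty satisfies
\begin{equation}\label{e:pen}
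\bar\eta(s):=\E_{a\sim\pi}[\eta(s,a)]=\sum_a\frac{\omega(s,a)-d(s,a)}{B(s,a)}\ge\frac{\omega(s)}{B_+(s)}-\frac{d(s)}{B_-(s)}=h(s).
\end{equation}

For part 1, average \eqref{e:key} over $a\sim\pi(\cdot\mid s)$ with $s\in U$. The term $G^\pi_{\Mf}\eta$ becomes $\sum_t\gamma^t\E[\bar\eta(s_t)\mid s_0=s]$. The trajectory stays in $U$, so by \eqref{e:pen} this is at least $\min_Uh/(1-\gamma)$. The claim follows.

For parts 2 and 3, we have $f<1$ and $\eta\ge-d/d_\beta\ge-1/(1-f)$. Applying this at all times $t\ge1$ gives $G^\pi_{\Mf}\eta\ge\eta-\kappa$. Substituting into \eqref{e:key} proves part 3. Averaging the resulting inequality over $a\sim\pi(\cdot\mid s)$ and using \eqref{e:pen} proves part 2. \hfill$\blacksquare$

\subsection*{D. Proof of Theorem \ref{t:safe}}
Apply Lemma \ref{l:sim} with $\N=\M$ and average by \eqref{e:avg}. This gives $|J(\Mf,\pi)-J(\M,\pi)|\le\mathcal E(\pi)/(1-\gamma)$ for every $\pi$. By \eqref{e:obj}, the hypothesis $\widehat J(\pi^*)\ge\widehat J(\pi_b)$ reads
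\[
J(\Mf,\pi^*)-J(\Mf,\pi_b)\ge\frac{\lambda[\varpi(\pi^*)-\varpi(\pi_b)]}{1-\gamma}.
\]
Replacing $\Mf$ by $\M$ in the two returns costs at most $[\mathcal E(\pi^*)+\mathcal E(\pi_b)]/(1-\gamma)$, which is \eqref{e:safe}. For the last assertion, take $\N=\Mf$ instead, which requires only $|r_\M|\le\Rm$. \hfill$\blacksquare$

\end{document}
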